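# A sharp threshold for selecting non-linear main effects and interactions in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection guarantees for non-linear regression with interactions usually require each nonzero term to be detectable on its own. We show that under the heredity constraint the right condition concerns the interaction graph. Each term carries an explicit amount of information, and every set of active predictors must be touched by terms carrying $\log p$ units per predictor. An individual interaction then needs only an amount that does not depend on $p$, and main effects may be arbitrarily small. For independent uniform predictors this gives a zero–one law with an exact constant, for every interaction graph. For unknown dependent designs the condition suffices up to a constant factor, without an irrepresentable condition. In the uniform case a polynomial time algorithm attains the exact threshold when the graph is a forest.

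*Key words:* Heredity; Interactions; Minimax lower bounds; Non-linear regression; Sparsistency

## 1 Introduction

A standard way to relax additivity in a regression with many predictors is the model

$$Y_i=\beta_0+\sum_{j=1}^p f_j(X_{ij})+\sum_{j<k}f_{jk}(X_{ij},X_{ik})+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

For large $p$ one assumes that at most $s$ terms are nonzero. One often also assumes *heredity*: an interaction is present only if both of its main effects are. A selector is *sparsistent* if it returns exactly the nonzero terms with probability tending to one.

Radchenko and James (2010), henceforth RJ, introduced the VANISH penalty for (1). Their Theorem 2 gives sparsistency for terms of Sobolev smoothness two. It requires irrepresentable conditions, together with a growth condition that implies

$$s^7\log p=o(nb^6), \tag{2}$$

where $b$ is at most the smallest $L_2$ norm of a nonzero term.

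Sharper results exist for neighboring models. Comminges and Dalalyan (2012) related nonparametric selection to testing rates. Butucea and Stepanova (2017) found sharp boundaries for additive signals in white noise, Liu (2025) gave minimax selection rates for additive models, and Stepanova and Turcicova (2025) treated multivariate components in white noise. Wahl (2014) covered additive models with dependent designs, at the cost of a power of $s$ in the signal condition. These results bound each component from below and do not use heredity.

For linear interactions, Shah (2016) and Hao, Feng and Zhang (2018) gave sufficient conditions for selection. She, Wang and Jiang (2018) and Ye and Yang (2019) showed that heredity lowers the *estimation* cost of an interaction from order $\log p$ to order $\log s$. Liu et al. (2025) obtained groupwise and elementwise selection conditions for linear models with disjoint groups. In (1) the groups overlap, since each interaction is evidence for two predictors.

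We determine how this evidence can be pooled. The answer is an index $J$, the least information per predictor over all sets of active predictors, and the threshold is $J=\log p$. The index is a weighted relative of the subgraph densities used in planted subgraph recovery (Lee et al., 2025; Huleihel, 2026). There the planted graph is known up to labeling and the edges are observed independently. Here the graph and the functions are unknown, and all terms are observed through one response.

Section 2 describes two selectors, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Methodology

### 2.1 Model and Scores

A *term* is a set $u$ of one or two predictors, and a *model* is a set of terms. The true model $\mathcal K=\{u:f_u\ne0\}$ is nonempty and hereditary. Its active predictors form $\mathcal K_m$ and its interactions form $\mathcal K_{in}$. A bound $s\ge|\mathcal K|$ is given. The predictors lie in $[0,1]$, and the errors are independent $N(0,1)$ variables, independent of the design.

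Let $\psi_0\equiv1,\psi_1,\dots$ be a uniformly bounded orthonormal basis of $L_2[0,1]$. For $l\in\{1,2,\dots\}^{|u|}$, let $\phi_{ul}$ be the corresponding tensor product in the variables of $u$, and let $|l|$ be the largest entry of $l$. We assume that

$$f_u=\sum_l\beta_{ul}\phi_{ul},\qquad \sum_l|l|^{2\alpha}\beta_{ul}^2\le L^2,\qquad \alpha>1. \tag{3}$$

Then $\sum_l|\beta_{ul}|$ is bounded by a constant. We write $\|f_u\|^2=\sum_l\beta_{ul}^2$. The classes of RJ correspond to $\alpha=2$, with their bivariate condition summed over both indices.

Fix a tuning constant $0<\eta\le1/20$, and put

$$g(w)=-w-\log(1-w),\qquad w_l(a,T,\gamma)=a\{1-(|l|/T)^{2\gamma}\}_+ .$$

Consider the grid $1,1+\eta,(1+\eta)^2,\dots$, stopped at its first point above $n^2$. The library $\mathcal W$ consists of the zero sequence and all $w(a,T,\gamma)$ with $1/a$, $T$ and $\gamma$ on this grid. Given statistics $z_{ul}$ with variances $\Gamma_{ul}$, for $|l|\le d$, the *score* of $u$ is

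$$S_u=\max_{w\in\mathcal W}\frac12\sum_{|l|\le d}\big\{w_l(z_{ul}^2-\Gamma_{ul})-(1+\eta)g(w_l)\big\}. \tag{4}$$

Weighted chi-square statistics of this shape come from minimax testing (Ingster and Suslina, 2003), and maximizing over a grid follows Spokoiny (1996). Set

$$\lambda_0=\log(s|\mathcal W|),\qquad\lambda_2=\lambda_0/\eta^2,\qquad\lambda_1=(1+2\eta)\log p+\lambda_2 .$$

For fixed $\eta$ we have $\lambda_2\asymp\log(s\log n)$. The penalty $\operatorname{pen}(U)$ of a set of terms is $\lambda_1$ per main effect plus $\lambda_2$ per interaction. Charging separately for predictors and interactions is the idea behind VANISH.

### 2.2 The Selection Rule

The basic step takes a family $\mathcal F$ of hereditary models that is closed under unions, a resolution $d$, and a level $\tau\ge\lambda_2$.

Let $\Theta_M$ have as columns the empirically centered vectors $(\phi_{ul}(X_i))_{i\le n}$, for $u\in M$ and $|l|\le d$, and let $\Sigma_M=\Theta_M^T\Theta_M$. Let $\kappa$ be the minimum of $1$ and all $\lambda_{\min}(\Sigma_M)/n$ with $M\in\mathcal F$ and $1\le|M|\le2s$. The scores $S_u^M$ are computed from

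$$z^M=\sqrt{n\kappa}\,\Sigma_M^{-1}\Theta_M^TY,$$

whose covariance given the design is $n\kappa\Sigma_M^{-1}$.

Call $M\in\mathcal F$ *adequate* if

$$\sum_{u\in M'\setminus M}S_u^{M'}\le\operatorname{pen}(M'\setminus M)$$

for every $M'\in\mathcal F$ with $M'\supset M$, $|M'|\le2s$ and $\operatorname{pen}(M'\setminus M)\ge\tau$. Testing a model against many enlargements is in the spirit of Baraud, Huet and Laurent (2003). The step returns an adequate model of least penalty among those with at most $s$ terms. If there is none, or if $\kappa=0$, it returns the empty model.

Write $\chi=\min(s,\log^2n)$.

**Two-Stage Rule**

1. Run the basic step on all hereditary models, with $\tau=\lambda_1$ and $d=\lceil\{\eta^5n/(\chi s\log(pn))\}^{1/2}\rceil$.
2. Run it on the hereditary models having exactly the main effects found in stage 1, with $\tau=\lambda_2$ and $d=\lceil\{\eta^5n/(\chi s\log n)\}^{1/2}\rceil$.

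### 2.3 Accelerating the Search

The two-stage rule examines $p^{O(s)}$ models. For the uniform design the scores can be computed once and the model grown greedily. Fix an integer $k$, and put $d=\lceil n^{0.24}\rceil$ and $t=n^{-3/8}\log n$.

**Forward Algorithm**

1. On $\lceil\eta n\rceil$ observations, average $Y\phi(X)$ for $\phi=1$ and for all $\phi_{ul}$ with $|l|\le d$. Set to zero the averages of absolute value at most $2t$. This gives coefficients $\tilde\beta$ and a function $\tilde f$.
2. Let $\mathbb E_{n_1}$ average over the other $n_1$ observations, and let $\nu=(1-\eta)n_1$. Compute (4) from
$$z_{ul}=\sqrt\nu\,\big[\tilde\beta_{ul}+\mathbb E_{n_1}\{(Y-\tilde f)\phi_{ul}\}\big],\qquad\Gamma_{ul}=(1-\eta)\mathbb E_{n_1}\phi_{ul}^2 .$$
3. Start with $V=\emptyset$. For a set $B$ of at most $k$ predictors outside $V$, define
$$\operatorname{gain}(B\mid V)=\sum_{u\subseteq V\cup B,\ u\cap B\ne\emptyset}(S_u-\lambda_2)_+-\lambda_1|B| .$$
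While some gain is positive, add to $V$ a set $B$ of smallest size with positive gain.
4. Return the main effects in $V$ and the pairs $u\subseteq V$ with $S_u>\lambda_2$.

For fixed $k$ the running time is polynomial in $n$ and $p$.

## 3 Theory

Limits are taken as $n\to\infty$ with $\alpha$, $L$ and the basis fixed. The design law, the regression function, $s$ and $p\ge2$ may vary with $n$. We use the growth condition

$$s^{\alpha+1}\chi^\alpha\{(\log p)^{\alpha-1}+(\log n)^\alpha\}=o(n^{\alpha-1}). \tag{5}$$

The *information* in a $q$-variate term of norm $r$ is

$$I_q(r)=\sup_{0<a\le1,\ T>0}\frac12\Big\{na(r^2-L^2T^{-2\alpha})-\sum_{l\in\{1,2,\dots\}^q}g\big(w_l(a,T,\alpha)\big)\Big\}. \tag{6}$$

This is a dual, Kullback–Leibler form of the extremal problem of minimax testing. Lemma 1 shows that $I_q(r)\asymp\min(nr^2,n^2r^{4+q/\alpha})$. With $I_u=I_{|u|}(\|f_u\|)$, our index is

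$$J=\min_{\emptyset\ne A\subseteq\mathcal K_m}\ \frac1{|A|}\sum_{u\in\mathcal K:\ u\cap A\ne\emptyset}I_u .$$

### 3.1 Independent Predictors

We begin with the case in which the answer is exact. Let $\mathcal C(f)$ consist of the regression functions that satisfy (3) and, after a relabeling of the predictors, have model $\mathcal K$ and term norms at least $\|f_u\|$. Every member of this class has index at least $J$.

**Theorem 1.** *Let the $X_i$ be independent and uniform on $[0,1]^p$. Assume (5), $\log(s\log n)=o(\log p)$, and $\min_{u\in\mathcal K_{in}}I_u/\log(s\log n)\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) If $J\ge(1+\varepsilon)\log p$, the two-stage rule with sufficiently small $\eta$ is sparsistent, uniformly over $\mathcal C(f)$.*

*(b) If $J\le(1-\varepsilon)\log p$, then for every selector the worst-case probability of correct selection over $\mathcal C(f)$ tends to zero.*

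This follows from Theorems 2 and 3(a) below.

For example, suppose each active predictor belongs to $D$ interactions of information $I$. Then $J\ge DI/2$, with equality in the limit of vanishing main effects. The threshold for $I$ is then $(2/D)\log p$. For large $D$ the model is recovered although every term has information far below $\log p$.

### 3.2 Dependent Predictors

Now let the $X_i$ be independent copies of a vector $X$ with unknown law. We assume there are constants $0<\kappa_0\le1\le\kappa_1$ such that, for all finite expansions $F_u$ in the $\phi_{ul}$,

$$\operatorname{Var}\sum_{u\in M}F_u(X)\ge\kappa_0\sum_{u\in M}\|F_u\|^2,\qquad\operatorname{Var}\sum_{u\in\mathcal K}F_u(X)\le\kappa_1\sum_{u\in\mathcal K}\|F_u\|^2, \tag{7}$$

where $M$ is any hereditary model with at most $2s$ terms.

**Theorem 2.** *Assume (5) and (7). There is a constant $\Omega=\Omega(\alpha,L,\kappa_0,\kappa_1)$, equal to $1$ when $\kappa_0=\kappa_1=1$, with the following property. For each $\varepsilon>0$ and each sufficiently small $\eta$, there is a $C$ such that the two-stage rule is sparsistent whenever*

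$$J\ge(\Omega+\varepsilon)\log p+C\log(s\log n),\qquad\min_{u\in\mathcal K_{in}}I_u\ge C\log(s\log n). \tag{8}$$

Proposition 1 in Appendix B is a finite-sample version for fixed designs. Since $J\ge\min_{j\in\mathcal K_m}I_{\{j\}}$, Lemma 1 gives a termwise consequence.

**Corollary 1.** *Put $x_1=\log(ps\log n)$ and $x_2=\log(s\log n)$. Under (5), condition (8) holds if, for a large enough $C'$, all nonzero terms satisfy*

$$\|f_j\|^2\ge C'\Big\{\frac{x_1}n+\Big(\frac{\sqrt{x_1}}n\Big)^{\frac{4\alpha}{4\alpha+1}}\Big\},\qquad\|f_{jk}\|^2\ge C'\Big(\frac{\sqrt{x_2}}n\Big)^{\frac{2\alpha}{2\alpha+1}} .$$

To compare with RJ, take $\alpha=2$ and $s=|\mathcal K|$. The second term of their condition (16) forces their basis dimension to satisfy $d\gg s^3/b^2$. The third and fifth terms force $sd^2\log p\ll nb^2$. Together these give (2).

Because $b\le L$, (2) implies (5). It also gives $I_u\gtrsim\min(nb^2,n^2b^5)\gg\log(pn)$, and hence (8). So our growth and signal conditions hold whenever theirs do.

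For $p$ polynomial in $n$, and ignoring logarithms, RJ need squared norms above $s^{7/3}n^{-1/3}$ and $s\ll n^{1/7}$. Corollary 1 needs $n^{-8/9}$ for main effects, $n^{-4/5}$ for interactions, and $s\ll n^{1/3}$. Their irrepresentable conditions (14) and (15) are not required. In exchange, (7) extends their lower eigenvalue bound from $\mathcal K$ to all small hereditary models.

### 3.3 Lower Bounds

**Theorem 3.** *Let the design be uniform, assume (5), and fix $\varepsilon\in(0,1)$. For every selector, the worst-case probability of correct selection tends to zero in each of the following cases.*

*(a) $p/s\to\infty$ and $J\le(1-\varepsilon)\log(p/s)$. The worst case is over $\mathcal C(f)$.*

*(b) There are $N\to\infty$ non-interacting pairs in $\mathcal K_m$, and $I_e\le(1-\varepsilon)\log N$ for some $e\in\mathcal K_{in}$. The worst case is over the classes $\mathcal C(f')$, where $f'$ is obtained by moving $f_e$ to one of those pairs.*

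Apply this to models with $s-1$ main effects and one interaction. It shows that both rates in Corollary 1 are optimal up to constants when $\log n\le s\le\sqrt p$.

### 3.4 Polynomial Time

The forward algorithm can only use information that is visible through $k$ new predictors at a time. This is measured by

$$J_k=\min_{\emptyset\ne A\subseteq\mathcal K_m}\ \max_{B\subseteq A,\ 1\le|B|\le k}\ \frac1{|B|}\sum_{u\in\mathcal K:\ \emptyset\ne u\cap A\subseteq B}I_u .$$

**Theorem 4.** *Let the design be uniform, $\alpha\ge2$, $|\beta_0|\le L$ and $s\log(pn)\le n^{1/4}$. For fixed $k$, the conclusion of Theorem 2 holds for the forward algorithm, with $\Omega=1$ and $J_k$ in place of $J$. Moreover:*

*(a) $J_1\ge\min_{j\in\mathcal K_m}I_{\{j\}}$;*

*(b) $J_2\ge J/(1+2D)$ if each $A\subseteq\mathcal K_m$ contains at most $D|A|$ interactions;*

*(c) $J_{2m}\ge Jm/(m+1)$ if the interaction graph is a forest.*

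Under these assumptions the rates of Corollary 1 are attained in polynomial time for every graph. For forests, so is the threshold of Theorem 1, for each fixed $\varepsilon$.

## 4 Discussion

Heredity separates two tasks. Locating a predictor costs $\log p$, and this cost is shared by all terms that contain it. Deciding which located predictors interact costs an amount free of $p$.

The results have several limits. They concern new selectors rather than the VANISH estimator, and they assume a known error variance. Condition (7) neither implies nor follows from the design conditions of RJ. The exact constant, and polynomial time for growing $s$, are established only for the uniform design. The condition on individual interactions is matched only up to a constant factor and a $\log\log n$ term. For dense graphs $J_k$ can be far below $J$, and we do not know whether a fast algorithm can close that gap.

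## A Preliminary Lemmas

Write $h(v)=\{v-\log(1+v)\}/2$. We use $g(w)\ge w^2/2$, and $g(w)\le w^2$ for $w\le1/2$. We assume $n\ge\max(\alpha,3)$.

**Lemma 1.** *For $r>0$, with constants depending only on $\alpha$ and $L$:*

*(a) $I_q(r)\asymp\min(nr^2,n^2r^{4+q/\alpha})$.*

*(b) $I_q$ is nondecreasing, and $I_q((1+\varepsilon)r)\le(1+C\varepsilon)I_q(r)$ for $0\le\varepsilon\le1$.*

*(c) The supremum in (6) is attained, at a point with $T^{2\alpha}>L^2/r^2$. At that point put $v_l=w_l/(1-w_l)$ and $v_0=nr^2-\sum_lv_l$. Then $v_0\ge0$, $v_0=0$ unless $a=1$, and*
$$\sum_l|l|^{2\alpha}v_l=nL^2,\qquad I_q(r)=\sum_lh(v_l)+v_0/2 .$$

*Proof.* (a) Take $T^{2\alpha}=2L^2/r^2$ and $a=\min\{1/2,nr^2/(4T^q)\}$. The objective is then at least $anr^2/8$, which proves the lower bound.

The objective never exceeds $nr^2/2$, and it is positive only if $T^{2\alpha}>L^2/r^2$. If this happens with $T<2$, then $r\gtrsim1$ and the bound $nr^2/2$ suffices. If $T\ge2$, at least $(T/4)^q$ weights exceed $a/2$. Twice the objective is then at most $anr^2-ca^2T^q\lesssim n^2r^4T^{-q}\lesssim n^2r^{4+q/\alpha}$.

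(b) The function $I_q$ is a supremum of nondecreasing convex functions of $r$. Hence $I_q((1+\varepsilon)r)\le(1-\varepsilon)I_q(r)+\varepsilon I_q(2r)$, and (a) applies.

(c) Where the objective is at least $I_q(r)/2$, the bounds in (a) keep $a$ away from zero and $T$ away from zero and infinity. So the supremum is attained.

Use the variables $a$ and $a_1=aT^{-2\alpha}$, so that $w_l=(a-a_1|l|^{2\alpha})_+$. The objective is continuously differentiable, since $g'(w)=w/(1-w)$ vanishes at zero. Its derivative in $a_1$ gives the first identity, and its derivative in $a$ gives the claims about $v_0$. Substitution yields $2I_q(r)=\sum_l\{w_lv_l-g(w_l)\}+v_0$. Finally, $w_lv_l-g(w_l)=2h(v_l)$. ∎

**Lemma 2.** *Let $\beta$ satisfy the bound in (3), with $\sum_l\beta_l^2=r^2>0$, and let $0<\rho\le(1+\eta)^{-\alpha}$. Then some $w\in\mathcal W$ satisfies*
$$n\sum_lw_l\beta_l^2\ge\frac{\sum_lg(w_l)+2I_q(\rho r)}{(1+\eta)^2\rho^2}-\frac{L^2}n .$$

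*Proof.* Let $(a,T)$ attain $I_q(\rho r)$, with weights $w^*$. Then $T>1$ and
$$\sum_lg(w_l^*)+2I_q(\rho r)=na(\rho^2r^2-L^2T^{-2\alpha}).$$
If $a<n^{-2}$, the choice $w=0$ works.

Otherwise round $a,T,\alpha$ down to the nearest library values $a',T',\gamma$, and let $w=w(a',T',\gamma)$. For $0\le y\le1$ we have $(\gamma/\alpha)(1-y^{2\alpha})\le1-y^{2\gamma}\le1-y^{2\alpha}$. Therefore
$$(1+\eta)^{-2}a\{1-(|l|/T')^{2\alpha}\}\le w_l\le w_l^* .$$
Multiply the left inequality by $n\beta_l^2$ and sum. The claim follows from $T'^{-2\alpha}\le\rho^{-2}T^{-2\alpha}+n^{-4\alpha}$ and the monotonicity of $g$. ∎

**Lemma 3.** *Let $\xi$ be a standard normal vector and let $x>0$.*

*(a) For a symmetric matrix $Z$ and a vector $y$, with probability at least $1-e^{-x}$,*
$$\xi^TZ\xi-\operatorname{tr}Z+2y^T\xi\ge-2\sqrt{x(\|Z\|_F^2+2\|y\|^2)}-2\|Z\|x .$$

*(b) Let $z=b+H\xi$ with $\|H\|\le1$. Let $W$ be diagonal with entries in $[0,1)$, and put $G=\operatorname{tr}g(W)$. With probability at least $1-2e^{-x}$,*
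$$z^TWz-\operatorname{tr}(WHH^T)\le G+2(1+\eta)x+(1+1/\eta)\,b^TWb .$$

*Proof.* Part (a) follows the argument of Laurent and Massart (2000). After diagonalizing $Z$, the cumulant generating function at $-t$ is at most $t^2(\|Z\|_F^2+2\|y\|^2)/(1-2t\|Z\|)$, and Chernoff's bound applies.

For (b), the ordered nonzero eigenvalues $\mu_i$ of $H^TWH$ are at most those of $W$. Hence
$$E\exp\big[\{\xi^TH^TWH\xi-\operatorname{tr}(WHH^T)\}/2\big]=\exp\Big\{\sum_ig(\mu_i)/2\Big\}\le e^{G/2}.$$
So the centered quadratic part exceeds $G+2x$ with probability at most $e^{-x}$. Outside another event of probability $e^{-x}$, the linear part is at most $2\sqrt{2x\,b^TWb}\le2\eta x+b^TWb/\eta$. ∎

**Lemma 4.** *Assume (7) and fix $t\in(0,1)$. Suppose $n\ge Ct^{-2}\chi sd^2\log(pn)$, where $C$ depends only on $\kappa_0$ and the basis. With probability tending to one, $|\mathbb E_nF^2-EF^2|\le tEF^2$ for every hereditary $M$ with $|M|\le2s$ and every $F$ in the span of $1$ and $\{\phi_{ul}:u\in M,|l|\le d\}$.*

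*Proof.* Expand $F$ in the features $1$ and $\phi_{ul}-E\phi_{ul}$, which are bounded by a constant $K_0$. If $EF^2=1$, its coefficient vector has at most $3sd^2$ nonzero entries and squared Euclidean norm at most $1/\kappa_0$.

For $\chi=\log^2n$ we use Theorem 1.1 of Brugiapaglia et al. (2021). It concerns any set of combinations of $N$ such features whose coefficients have $\ell_1$ norm at most $\sqrt m$. If $t'$ is below an absolute constant and $n\ge c_0K_0^2t'^{-2}m\log(eN)\log^2(mK_0^2/t')$, it gives
$$\sup|\mathbb E_nF^2-EF^2|\le c_1t'(1+\sup EF^2)$$
with probability at least $1-2\exp\{-t'^2n/(mK_0^2)\}$. Take $m=3sd^2/\kappa_0$, $N\le p^2d^2+1$, and $t'$ a small multiple of $t$.

For $\chi=s$ we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$, has mean $n\,\mathrm{Id}$. Then its spectrum lies in $[(1-t)n,(1+t)n]$ except with probability $2De^{-nt^2/(3R)}$. Apply this to the orthonormalized features of $M$, for which $D,R\lesssim sd^2$, and sum over the at most $p^{6s}$ models. ∎

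## B Proof of Theorem 2

First fix the design, with $\kappa>0$. Let $\mathbf V$ be the centered vector of values of $\sum_{u\in\mathcal K}\sum_{|l|>d}\beta_{ul}\phi_{ul}$. Define

$$\Delta=\|\mathbf V\|^2+sL^2(nd^{-2\alpha}+n^{-1}),\qquad\delta=1-\frac{n\kappa}{\lambda_{\max}(\Sigma_{\mathcal K})},\qquad\rho^2=\frac{\kappa}{1+C_0(\eta+\sqrt\delta)},$$

where $C_0$ is a large constant depending only on $\alpha$. Let $I_u^\rho$ and $J^\rho$ be computed from the norms $\rho\|f_u\|$.

**Proposition 1.** *Suppose $\mathcal K\in\mathcal F$, $\Delta\le\eta^2\tau$, $J^\rho\ge\lambda_1$, and $I_u^\rho\ge\lambda_2/\eta$ for all $u\in\mathcal K_{in}$. With probability at least $1-10/|\mathcal W|$, the output $\widehat M$ of the basic step satisfies*
$$\operatorname{pen}(\widehat M\setminus\mathcal K)\le\operatorname{pen}(\mathcal K\setminus\widehat M)<\tau .$$

*Proof.* Let $M'\supseteq\mathcal K$ belong to $\mathcal F$ and have at most $2s$ terms, and let $U\subseteq M'$. Let $H$ consist of the rows of $\sqrt{n\kappa}\,\Sigma_{M'}^{-1}\Theta_{M'}^T$ indexed by $U$. Then

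$$z_U^{M'}=m+b+H\epsilon,\qquad m=\sqrt{n\kappa}\,(\beta_{ul})_{u\in U,|l|\le d},\qquad b=H\mathbf V, \tag{9}$$

with $\|H\|\le1$ and $\|b\|^2\le\eta^2\tau$.

*Step 1: the true model is adequate.* At most $p^i(2s^2)^j$ of the sets $U=M'\setminus\mathcal K$ have $i$ main effects and $j$ interactions. Since $\lambda_2/(1+2\eta)\ge80\lambda_0$,

$$\sum_{U\ne\emptyset}|\mathcal W|^{|U|}e^{-\operatorname{pen}(U)/(1+2\eta)}\le\sum_{i+j\ge1}\big(2s^2|\mathcal W|e^{-80\lambda_0}\big)^{i+j}\le\frac3{|\mathcal W|}. \tag{10}$$

For these sets $m=0$. When $\operatorname{pen}(U)\ge\tau$, apply Lemma 3(b) with $x=\operatorname{pen}(U)/(1+2\eta)$ to each assignment of library weights to the terms of $U$. This gives
$$2\sum_{u\in U}S_u^{M'}\le2(1+\eta)x+\eta(1+\eta)(1+2\eta)x\le2\operatorname{pen}(U).$$
By (10), $\mathcal K$ is adequate except with probability $6/|\mathcal W|$.

*Step 2: omitted terms carry enough signal.* Let $M\in\mathcal F$ have $|M|\le s$ and $\operatorname{pen}(M)\le\operatorname{pen}(\mathcal K)$. Put $U=\mathcal K\setminus M$ and $M'=M\cup\mathcal K$, and suppose $P=\operatorname{pen}(U)\ge\tau$.

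Let $A$ be the set of main effects in $U$. By heredity of $M$, every true term touching $A$ lies in $U$. Thus $\lambda_1|A|\le\sum_{u\in U}I_u^\rho$, and so $P\le(1+\eta)\sum_{u\in U}I_u^\rho$.

Choose weights for each $u\in U$ by Lemma 2, and place those with $|l|\le d$ in a diagonal matrix $W$. Put
$$G=\operatorname{tr}g(W),\qquad R=m^TWm,\qquad N=G+2P,\qquad\theta=20(\eta+\sqrt\delta).$$
Truncation at $d$ loses at most $nL^2d^{-2\alpha}$ per term. For large $C_0$ it follows that

$$R\ge\kappa\rho^{-2}(1+\eta)^{-3}N-\Delta\ge(1+\theta)^2N . \tag{11}$$

In particular $P\le R$ and $\|W\|_F^2\le2R$.

*Step 3: the signal survives in every competing fit.* Let $Q=z^TWz-\operatorname{tr}(WHH^T)$, with $z$ as in (9). A direct union bound over $M$ would lose the exact constant, so we compare $Q$ with a statistic that depends only on $U$.

Define $H_0$ like $H$, but from the fit of $\mathcal K$, and put
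$$Q_0=(m+H_0\epsilon)^TW(m+H_0\epsilon)-\operatorname{tr}(WH_0H_0^T).$$
Lemma 3(a) with $x=\eta^2P$ gives $Q_0\ge R-5\eta\sqrt{PR}$, except with probability $e^{-\eta^2P}$.

Let $\Pi$ be the projection onto the columns of $\Theta_{\mathcal K}$. Then $H\Pi=H_0$, so $H_1=H-H_0$ satisfies
$$H_1H_1^T=HH^T-H_0H_0^T\preceq\delta\,\mathrm{Id}.$$
The difference $Q-Q_0$ has mean $2m^TWb+b^TWb\ge-2\eta\sqrt{PR}$. Its centered part has the form in Lemma 3(a), with
$$Z=H_1^TWH+H_0^TWH_1,\qquad y=H_1^TWm+H^TWb .$$
Here $\|Z\|\le2\sqrt\delta$, $\|Z\|_F^2\le8\delta R$ and $\|y\|^2\le2\delta R+2\eta^2P$. Taking $x=2P$ gives
$$Q-Q_0\ge-(8\eta+18\sqrt\delta)\sqrt{PR},$$
except with probability $e^{-2P}$.

When both bounds hold, (11) yields
$$Q\ge R-\theta\sqrt{NR}\ge(1+\theta)N>(1+\eta)G+2P .$$
Hence $\sum_{u\in U}S_u^{M'}>P$, and $M$ is not adequate.

For a given $U$ we have $\operatorname{pen}(M'\setminus\mathcal K)\le P$, so (10) leaves at most $2e^P$ choices of $M'$. The failure probability for $U$ is therefore at most $e^{-\eta^2P}+2e^{-P}\le3e^{-|U|\lambda_0}$. Its sum over nonempty $U\subseteq\mathcal K$ is at most $4/|\mathcal W|$.

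Outside these events, Step 1 gives $\operatorname{pen}(\widehat M)\le\operatorname{pen}(\mathcal K)$, which is the first inequality of the proposition. Step 3 then gives the second. ∎

We return to random designs. By (5), both resolutions tend to infinity. For small $\eta$, Lemma 4 applies with $t=\eta^2$ to stage 1. It also applies to stage 2 run on the fixed set $\mathcal K_m$, which contains at most $n$ predictors.

The empirical variance of $F$ is $\min_c\mathbb E_n(F-c)^2$. So in both stages, with probability tending to one,
$$\kappa\ge(1-\eta^2)\kappa_0,\qquad\lambda_{\max}(\Sigma_{\mathcal K})\le(1+\eta^2)\kappa_1n .$$
Thus $\rho$ is bounded below by a number that tends, as $\eta\to0$, to
$$\rho_*=\kappa_0^{1/2}\{1+C_0(1-\kappa_0/\kappa_1)^{1/2}\}^{-1/2}.$$

Let $\Omega=\sup_{n,q,r}I_q(r)/I_q(\rho_*r)$. It is finite by Lemma 1(a), and equals one when $\kappa_0=\kappa_1=1$. By Lemma 1(b), for small $\eta$ and large $C$, condition (8) implies the signal conditions of Proposition 1.

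By (7), $E\Delta\lesssim snd^{-2\alpha}+s/n$. By (5) this is $o(\log p)$ in stage 1 and $o(1)$ in stage 2. Hence $\Delta\le\eta^2\tau$ with probability tending to one.

Finally $|\mathcal W|\to\infty$. Proposition 1 with $\tau=\lambda_1$ shows that stage 1 finds $\mathcal K_m$. With $\tau=\lambda_2$ it shows that stage 2, run on $\mathcal K_m$, returns $\mathcal K$. A union bound completes the proof. ∎

## C Proof of Theorem 3

In case (a), let $A$ attain $J$, let $U$ be the set of true terms touching $A$, and put $x=|A|\log(p/s)$. We may move $A$ to any set of the same size outside $\mathcal K_m\setminus A$. This gives $\binom{p-|\mathcal K_m|+|A|}{|A|}\ge e^x$ distinct models. In case (b), let $U=\{e\}$ and $x=\log N$.

In both cases $U$ has at least $e^x$ placements, $x\to\infty$, and $\sum_{u\in U}I_u\le(1-\varepsilon)x$. We keep the terms outside $U$ fixed.

Write $r_u=\|f_u\|$. By (5), $x\le2s\log p=o(ns^{-2/(\alpha-1)})$ and $s^{\alpha+1}=o(n^{\alpha-1})$. Lemma 1(a) gives $nr_u^2\lesssim I_u+(nI_u^\alpha)^{1/(2\alpha+1)}$. With Hölder's inequality, this yields

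$$\max_{u\in U}r_u^2\lesssim(x/n)^{1/3},\qquad n\sum_{u\in U}r_u^2\lesssim x+(ns^{\alpha+1}x^\alpha)^{1/(2\alpha+1)}=o(\sqrt{nx}). \tag{12}$$

*The prior.* By Lemma 1(b), choose a constant $\vartheta>0$ with
$$\sum_{u\in U}I_{|u|}((1+\vartheta)r_u)\le(1-\varepsilon/2)x .$$
Choose $\bar v\ge1$ so that $v/\{2(1+\vartheta)\}\le h(v)$ for all $v>\bar v$.

For each $u\in U$, take $a,T,v_l,v_0$ from Lemma 1(c) at radius $(1+\vartheta)r_u$. By (12), $T\gtrsim(n/x)^{1/(6\alpha)}$. Hence $se^{-cT}\to0$ for every $c>0$, uniformly in $u$. Put
$$\beta_{ul}=\Big\{\frac{v_l+v_0\mathbf 1(|l|=1)}{(1+\vartheta)n}\Big\}^{1/2}\zeta_{ul},$$
where $\zeta_{ul}=1$ if $v_l>\bar v$, and the other $\zeta_{ul}$ are independent standard normal variables. If $v_0>0$, then $a=1$ and the first coordinate has $v_l=T^{2\alpha}-1>\bar v$, so that coordinate is deterministic.

The sum $\sum_l\beta_{ul}^2$ has mean $(1+\vartheta)r_u^2$, and $\sum_l|l|^{2\alpha}\beta_{ul}^2$ has mean $L^2/(1+\vartheta)+o(1)$. The nonzero random coordinates have $v_l\le(1+\bar v)a$ and $|l|<T$. The coordinates with $T/4\le|l|\le T/2$ show that $nr_u^2\gtrsim aT$ and $nL^2\gtrsim aT^{2\alpha+1}$.

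Each of the two sums is therefore a constant plus a weighted sum of chi-square variables, with weights at most $C/T$ times its mean. By Lemma 3(a), applied with either sign, the term satisfies (3) and has norm at least $r_u$, except with probability $2e^{-cT}$. So the prior gives probability tending to one to the required class.

*The likelihood ratio.* Fix a placement. Let $\mu$ be the deterministic part of the sum of the terms in $U$, and let $m=(\mu(X_i))_{i\le n}$. Write the random part at the design points as $\Psi\zeta$, and put $\Xi=\Psi^T\Psi$. Then $\Lambda=E\Xi$ is diagonal, with entries $v_l/(1+\vartheta)$. By Lemma 1(c) and the choice of $\bar v$,

$$n\|\mu\|^2/2+\operatorname{tr}h(\Lambda)\le(1-\varepsilon/2)x . \tag{13}$$

The entries of $\Lambda$ are at most $\bar v$, so $\|\Lambda\|_F^2=O(x)$. Boundedness of the basis and (12) give
$$E\|\Xi-\Lambda\|_F^2\lesssim(\operatorname{tr}\Lambda)^2/n=o(x).$$
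Taylor expansion of the log determinant then gives
$$\operatorname{tr}h(\Xi)\le\operatorname{tr}h(\Lambda)+\|\Lambda\|_F\|\Xi-\Lambda\|_F+\|\Xi-\Lambda\|_F^2/4=\operatorname{tr}h(\Lambda)+o_P(x).$$

By (13), $\mu$ has $O(x)$ nonzero coefficients, so $\|\mu\|_\infty^2\lesssim x^2/n=o(x)$. Hence $\operatorname{Var}\|m\|^2\le n\|\mu\|^2\|\mu\|_\infty^2=o(x^2)$, and $\|m\|^2=n\|\mu\|^2+o_P(x)$.

Let $\mathbb Q$ be the law of the data under the prior, and let $\mathbb P_0$ be the law with the terms of $U$ deleted. Under $\mathbb Q$, given the design,
$$\log\frac{d\mathbb Q}{d\mathbb P_0}=\frac{\|m\|^2}2+\operatorname{tr}h(\Xi)+m^T(\mathrm{Id}+\Psi\Psi^T)^{1/2}\xi+\frac{\xi^T\Psi\Psi^T\xi-\operatorname{tr}\Xi}2,$$
where $\xi$ is standard normal. The last two terms are centered, with conditional variance at most $\|m\|^2(1+\|\Xi\|_F)+\|\Xi\|_F^2=O_P(x^{3/2})$. So the log likelihood ratio is at most $(1-\varepsilon/4)x$ with $\mathbb Q$-probability tending to one, uniformly over placements.

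Let $E_i$ be the event that the selector returns the model of placement $i$. Then
$$\mathbb Q_i(E_i)\le o(1)+e^{(1-\varepsilon/4)x}\,\mathbb P_0(E_i).$$
The events $E_i$ are disjoint, so the average over placements is at most $o(1)+e^{-\varepsilon x/4}$. Since the priors concentrate on the required classes, the theorem follows. ∎

## D Proof of Theorem 4

*The pilot fit.* The regression function $f$ has $Ef^2\lesssim s$ and $\|f\|_\infty\lesssim s$. By Bernstein's inequality and a Gaussian tail bound, all pilot averages are within $t$ of their means with probability tending to one. On that event $|\tilde\beta-\beta|\le3\min(|\beta|,t)$ for every estimated coefficient. Splitting the coefficients at $|l|=n^{1/8}$ gives
$$\|f-\tilde f\|^2\lesssim sn^{-1/2}\log^2n,\qquad\|f-\tilde f\|_\infty\lesssim s .$$

On the second sample, $z=\sqrt\nu\beta+b+H\epsilon$. Here $H$ has entries $\sqrt\nu\,\phi_{ul}(X_i)/n_1$, and $b_{ul}=\sqrt\nu\,(\mathbb E_{n_1}-E)\{(f-\tilde f)\phi_{ul}\}$. Conditionally on the pilot, Bernstein's inequality gives, with probability tending to one,
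$$\max b_{ul}^2\lesssim\|f-\tilde f\|^2\log(pn)+s^2\log^2(pn)/n=o(1/d).$$
Also $\sum_{|l|\le d}w_l\le d\,(\sum_{|l|\le d}w_l^2)^{1/2}\le d\{1+\sum_{|l|\le d}g(w_l)\}$. So, uniformly over sets of terms $U$ and their weights,

$$b^TWb=o(|U|+G). \tag{14}$$

Apply Lemma 4 with $s$ replaced by $2k(s+k)$. With probability tending to one, the rows of $H$ belonging to any $k(s+k)$ or fewer terms form a matrix of norm at most one. We condition on all these events.

*No false predictor enters.* Let $B'$ be a set of at most $k$ inactive predictors, possibly empty. Let $U$ be a nonempty set of at most $k(s+k)$ false terms contained in $\mathcal K_m\cup B'$. Apply Lemma 3(b) with $x=|B'|\log p+|U|\lambda_2/(1+2\eta)$. The extra $\eta G$ in (4) absorbs the $G$ part of (14), and we obtain

$$\sum_{u\in U}(S_u-\lambda_2)\le(1+2\eta)|B'|\log p . \tag{15}$$

The total failure probability is at most $2(k+1)\sum_{j\ge1}\{(s+k)^2|\mathcal W|e^{-80\lambda_0}\}^j\to0$.

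Suppose $V\subseteq\mathcal K_m$ and the chosen set $B$ has a nonempty inactive part $B'$. Then
$$\operatorname{gain}(B\mid V)=\operatorname{gain}(B\setminus B'\mid V)+\operatorname{gain}\big(B'\mid V\cup(B\setminus B')\big).$$
The last gain is nonpositive by (15). So $B\setminus B'$ has positive gain, contradicting the minimality of $B$. Taking $B'=\emptyset$ in (15) also excludes all false interactions within $\mathcal K_m$.

*Every true term enters.* Let $u\in\mathcal K$ have $I_u\ge\lambda_2$. Lemma 1(a) gives $\|f_u\|^{-1/\alpha}\lesssim n^{2/9}=o(d)$. Truncation at $d$ therefore changes $\|f_u\|$ by a factor $1-o(1)$.

Apply Lemma 2 to the truncated term, with $\rho=1-C_1\eta$ for a large constant $C_1$. For small $\eta$, Lemma 1(b) shows that the resulting weights satisfy
$$R:=\nu\sum_{|l|\le d}w_l\beta_{ul}^2\ge(1+10\eta)(G+2I'),\qquad\text{with } I'\ge(1-C\eta)I_u\ge I_u/2 .$$

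By (14), $b^TWb=o(R)$. Lemma 3(a) with $x=\lambda_0\le\eta^2R$ now gives
$$\sum_{|l|\le d}w_l(z_{ul}^2-\Gamma_{ul})\ge(1-6\eta)R\ge(1+\eta)(G+2I').$$
Thus $S_u\ge(1-C\eta)I_u$ for all such $u$, except with probability $se^{-\lambda_0}\to0$.

We may assume $I_u\ge\lambda_2/\eta$ for true interactions, and then $S_u-\lambda_2\ge(1-C'\eta)I_u>0$ for each of them. For every true main effect, $(S_u-\lambda_2)_+\ge(1-C'\eta)I_u-\lambda_2$.

If $V\subsetneq\mathcal K_m$, take $A=\mathcal K_m\setminus V$ in the definition of $J_k$. The maximizing $B$ has gain at least $|B|\{(1-C'\eta)J_k-\lambda_2-\lambda_1\}$. This is positive when $\eta$ is small and the constant in (8) is large. So the algorithm stops at $V=\mathcal K_m$ and returns $\mathcal K$.

*The bounds on $J_k$.* Part (a) is immediate. For the other parts, suppose subsets $B_i\subseteq A$ of size at most $k$ cover $A$, and each interaction inside $A$ lies in some $B_i$. Every term touching $A$ is then counted for some $B_i$. Hence some $B_i$ has ratio at least $J|A|/\sum_i|B_i|$.

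For (b), use the singletons and the interacting pairs in $A$.

For (c), root the forest induced on $A$, and take a deepest vertex with at least $m$ descendants. Each of its child subtrees has at most $m$ vertices, so some of them together have between $m$ and $2m-1$. Form a set from those subtrees and the vertex, delete the subtrees, and repeat. At the end each remaining tree has at most $m$ vertices and forms one more set.

There are at most $|A|/m$ cuts, and each repeats one vertex. Thus $\sum_i|B_i|\le(1+1/m)|A|$. ∎
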